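\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\SReg}{\mathrm{SReg}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}

\title{Randomized item pricing in repeated posted-price auctions:\\
a strategic buyer can be exponentially easier than a truthful one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a seller who repeatedly posts item prices for $n$ goods to one buyer. His private valuation of bundles is fixed, monotone, bounded by $1$, and otherwise arbitrary. He knows the pricing algorithm and exactly maximizes his expected surplus, discounted geometrically at a rate $\g\in(0,1)$. Regret over $T$ rounds is measured against the best fixed item prices.

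First, we give a randomized algorithm that knows neither $T$ nor $\g$ and has expected regret $O(n\log\log T)+\mathrm{poly}\big(n,\frac1{\g(1-\g)}\big)$. The term $n\log\log T$ is optimal for $n\ge2$ and large $T$.
Second, we show that the polynomial dependence on $n$ needs both strategic behavior and randomization. For large $n$, every algorithm has regret $\Omega(\min\{T,2^{n/16}\})$ against a truthful buyer, and so does every deterministic algorithm against a strategic buyer with fixed $\g$.
Finally, for $n\ge2$ and a randomized seller who knows $T$ and $\g$, we determine when prices that never decrease are enough. They attain regret $O_\g(n\log T)$ if $\g>1/2$, and they incur regret at least $T/4$ if $\g\le1/2$.
\end{abstract}

\section{Introduction}

An ad exchange sets a separate reserve price for each kind of inventory, while an advertiser values the inventory as a whole: some placements substitute for each other, and others are useful only together. When the advertiser is the only bidder, the exchange is posting item prices to a buyer with a combinatorial valuation. It meets this buyer many times, and he understands that his purchases affect later prices.

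For one good with a fixed valuation, this scenario is well understood. The optimal regret over $T$ rounds is $\Theta(\log\log T)$ against a truthful buyer~\cite{KL03}, and the same rate is attainable against a strategic buyer who discounts his surplus~\cite{ARS13,MM14,D17a}. These algorithms, and the general reduction of~\cite{HLNW22}, treat strategic behavior as an obstacle. They use penalties or delays to make the buyer almost truthful, and then they learn from his purchases.

One result points the other way. Drutsa~\cite{D17b,D18} found a single-good algorithm, prePRRFES, that never lowers its price and has regret $O(\log\log T)$ for each discount rate $\g>(\sqrt5-1)/2$. He noted as a drawback that its regret against a truthful buyer is linear. So a buyer who looks ahead can tell the seller about a price that she has not yet offered.

Our research goal is to find out how much this ability is worth. With many goods there are exponentially many price vectors to try, and the seller would prefer the buyer to name the best one, even though it is then used against him. We show that she can make him do so. Throughout, the valuation is a fixed monotone set function with values in $[0,1]$, the buyer optimizes exactly under geometric discounting, and the benchmark is the best fixed vector of item prices.

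\emph{The first contribution} is a randomized algorithm for $n$ goods whose expected regret is $O(n\log\log T)$ plus a polynomial in $n$ and $1/(\g(1-\g))$ (Th.~\ref{th_upper}). It needs neither $T$ nor $\g$, and the constant of its principal term is absolute. A lower bound for all randomized algorithms matches this term when $n\ge2$ and $T$ is large (Th.~\ref{th_loglog}).

\emph{The second contribution} is an exponential separation (Th.~\ref{th_exp}). For large $n$, the regret of any algorithm against a truthful buyer stays linear up to the horizon $2^{n/16}$. Hence a seller who succeeded in making the buyer truthful would lose the guarantee above. For fixed $\g$, the same lower bound holds for deterministic algorithms against a strategic buyer.

\emph{The third contribution} concerns prices that never decrease. For $n\ge2$ goods and a randomized seller who knows $T$ and $\g$, sublinear regret is possible exactly when $\g>1/2$ (Prop.~\ref{prop_half} and Th.~\ref{th_mono}). In that range the regret is $O_\g(n\log T)$, and the prices change only once.

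\section{Preliminaries}

\subsection{Setup of repeated auctions with item prices}

Let $N=\{1,\dots,n\}$ be the set of goods. A \emph{valuation} is a monotone function $v:2^N\to[0,1]$ with $v(\varnothing)=0$. It is known only to the buyer and is the same in all rounds. In round $t=1,\dots,T$ the seller has a fresh copy of each good and posts prices $p_t\in\mathbb{R}_+^n$. The buyer takes a bundle $A_t\subseteq N$, possibly empty, and pays $p_t(A_t):=\sum_{i\in A_t}p_{t,i}$.

A \emph{pricing algorithm} $\A$ computes $p_t$ from $A_1,\dots,A_{t-1}$ and from coin tosses. It is announced before the game. It may disclose tosses that it has already made, and our algorithms disclose each toss immediately. An algorithm is \emph{horizon-independent} if it does not use $T$. It is \emph{never-decreasing} if $p_{t+1}\ge p_t$ in every coordinate, whatever the coins and the buyer do.

The \emph{strategic buyer} knows $T$, has a discount rate $\g\in(0,1)$, and follows a strategy (a map from his observations to bundles) that maximizes
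\[
\E\sum_{t=1}^T\g^{t-1}\big(v(A_t)-p_t(A_t)\big).
\]
Such a strategy exists by backward induction, and almost surely it acts optimally at every history that it reaches. Our upper bounds hold for all optimal strategies. Our lower bounds hold however an optimal strategy is selected, and they allow the algorithm to know $T$ and $\g$.

Let $u(p):=\max_A\,(v(A)-p(A))$. A bundle $A$ is \emph{$\kappa$-demanded} at $p$ if $v(A)-p(A)\ge u(p)-\kappa$, and it is \emph{demanded} if this holds with $\kappa=0$. The \emph{truthful buyer} takes a demanded bundle in every round. He breaks ties by an order on bundles that may depend on the current prices, for instance in the seller's favor.

As in~\cite{ARS13}, the benchmark is the revenue of the best fixed prices from a truthful buyer. We put
\[
\Opt(v):=\sup\{p(A): p\in\mathbb{R}^n_+,\ A\text{ is demanded at }p\}
\]
and define the \emph{strategic regret}
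\[
\SReg(T,\A,v,\g):=T\cdot\Opt(v)-\E\sum_{t=1}^Tp_t(A_t).
\]
Regret against the truthful buyer is defined by the same formula. For $n=1$ these are the notions of~\cite{KL03,ARS13,D17b}. Since $\Opt(v)\le v(N)\le1$, one round adds at most $1$ to the regret.

\subsection{Notations and auxiliary definitions}

We write $V:=v(N)$, $H:=1/(1-\g)$, $\one:=(1,\dots,1)$ and $\log:=\log_2$. At the prices $0$ the buyer can get surplus $V$, and at the prices $2\cdot\one$ he demands nothing. Constants with the subscript $\g$ depend only on $\g$; constants denoted by $c$, $C$ or hidden in $O(\cdot)$ are absolute.

For an integer $m$, let $X_m:=\{0,\frac1m,\dots,\frac{m-1}m\}^n$. For $\e\in(0,1)$, define the \emph{coupon value}
\[
\Phi_\e(x):=\frac{u((1-\e)x)-u(x)}{\e}.
\]
Thus $\e\Phi_\e(x)$ is what the buyer gains when the prices $x$ are cut by the fraction $\e$. The next lemma relates this gain to revenue. Its proof is in Appendix~\ref{app_prelim}.

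\begin{lemma}\label{lem_coupon}
Let $\e\in(0,1)$, $\kappa\ge0$ and $x\in\mathbb{R}^n_+$.
\begin{itemize}
\item[(a)] If $A$ is $\kappa$-demanded at $x$, then $\Phi_\e(x)\ge x(A)-\kappa/\e$.
\item[(b)] If $A$ is $\kappa$-demanded at $(1-\e)x$, then $x(A)\ge\Phi_\e(x)-\kappa/\e$.
\item[(c)] If $m\ge n/\e^2$, there is $x^*\in X_m$ at which every demanded bundle costs at least $\Opt(v)-2\e$.
\end{itemize}
\end{lemma}

\subsection{Background on pricing algorithms}

Fast Search~\cite{KL03} scans an interval of prices in the direction in which a failed test is cheap, and it squares its accuracy from phase to phase. Mohri and Mu\~noz Medina~\cite{MM14} added penalization rounds to it in order to handle a strategic buyer. Drutsa~\cite{D17a} then obtained the horizon-independent algorithm PRRFES, with regret $O_\g(\log\log T)$. The transformation $\mathtt{pre}$ of~\cite{D17b} turns PRRFES into prePRRFES by letting the buyer choose a branch of the pricing tree before its price is offered. This use of a purchase as a statement about other prices is our starting point.

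Haghtalab et al.~\cite{HLNW22} reduce learning from a discounting agent to learning from an approximately truthful one, by delaying the use of feedback. For one good they obtain regret $O(\log T+H\log H)$. Zuo~\cite{Z26} obtains regret $\Theta(H)$ for one good when the seller may offer menus with fractional allocations, which our seller may not.

\subsection{Related work}

Strategic regret has also been studied with several bidders~\cite{D20a} and with contexts~\cite{D20b}, in both cases with one good per round. Item pricing for general valuations was studied in~\cite{BBM08}. Learning profitable prices from a truthful buyer's purchases was studied for divisible goods with linear utilities~\cite{ACDKR15} and with strongly concave homogeneous ones~\cite{RUW16}. Han, Albert and Xu~\cite{HAX24} show that explicit menus speed up learning in principal--agent problems. We know of no earlier regret bound polynomial in $n$ for item pricing against a strategic buyer with an arbitrary monotone valuation.

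Several of our tools are known. Lemma~\ref{lem_coupon} is a form of the price-scaling argument usually attributed to Nisan; see~\cite{BBHM05,CHK07}. Elicitation through a random price that the respondent cannot influence goes back to~\cite{BDM64}. The rational proofs of Azar and Micali~\cite{AM12} use one random sample and exponentially small reward gaps to elicit an exponentially long sum. We use delays as in~\cite{HLNW22}, a search with overlapping intervals as in~\cite{Z26}, and a threat to stop selling as in~\cite{VD18}. Lemma~\ref{lem_account} refines the comparison of discounted and undiscounted surplus in~\cite{ARS13}, and hiding a special bundle is a standard source of lower bounds in combinatorial auctions~\cite{NS06,BN09}. The difficulty specific to our setting is that the seller has neither messages nor payments to the buyer. She has to build both from item prices while losing almost no revenue.

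\section{Optimal item pricing}\label{sec_opt}

In this section we first show how the seller can put a yes/no question to the buyer. We then combine such questions into the algorithm \emph{Audited Fast Search} (AFS), and finally we show that its principal regret term cannot be improved.

\subsection{Questions to the buyer}

AFS works in phases $l=0,1,\dots$. Phase $l$ has the base $b=b_l:=(8n)^{2^l}$ and the parameters
\begin{equation}\label{eq_param}
\e:=b^{-6},\quad X:=X_{b^{13}},\quad J:=13n,\quad K:=70n,\quad \eta:=b^{-K},\quad D:=\lceil (K+1)\,b\ln b\rceil .
\end{equation}
Note that $|X|=b^J$ and that Lemma~\ref{lem_coupon}(c) applies to $X$.

The algorithm keeps a \emph{state} $(p,r)$, which consists of the current prices $p$ and the revenue $r$ expected from them. A bundle $A$ is \emph{high} if $A\ne\varnothing$ and $p(A)\ge r$, and it is \emph{low} otherwise.

\begin{definition}\label{def_block}
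For $s,y,\theta\in[0,1]$ and $Y\subseteq X$, the \emph{block} $Q(s,Y,y,\theta)$ consists of $D+3$ rounds.
\begin{enumerate}
\item In the first round (the \emph{probe}) the seller posts $p+s\one$. The buyer \emph{signals} if he takes a low bundle.
\item After the probe, the seller decides with probability $\e$ to \emph{audit} the block. Without an audit she posts $p$ in the next two rounds. In an audit she posts a uniformly random $x\in X$ and observes the bundle $A$ that is bought. In the third round she then posts $0$ with probability
\[
\e^2\,\Ind\{x\in Y,\ x(A)\ge y\}\ \text{ if the buyer signalled},\qquad \e^2\theta\ \text{ if he did not},
\]
and posts $2\cdot\one$ otherwise.
\item In the last $D$ rounds she posts $p$.
\end{enumerate}
The only information kept after the block is whether the buyer signalled. A \emph{plain block} is $Q(s):=Q(s,\varnothing,0,0)$.
\end{definition}

A signal is thus a bet that the random prices will fall in $Y$ and that the buyer will spend at least $y$ at them. The distribution of $x$ does not depend on his answer. This matters, because otherwise he would steer the audit towards cheap prices.

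The immediate cost of a signal is
\[
f(s):=\max_{A\text{ high}}\big(v(A)-p(A)-s|A|\big)-\max_{A\text{ low}}\big(v(A)-p(A)-s|A|\big),
\]
where a maximum over the empty family is $-\infty$. To describe the benefit, let $V>0$ and $\kappa:=\g\e^2V$, and put
\[
g_y(x):=\frac1\kappa\Big(\max_A\big(v(A)-x(A)+\kappa\,\Ind\{x(A)\ge y\}\big)-u(x)\Big),
\qquad
G_y(Y):=\frac1{|X|}\sum_{x\in Y}g_y(x).
\]
Then $0\le g_y(x)\le 1$. We have $g_y(x)=1$ if some bundle demanded at $x$ costs at least $y$. If $g_y(x)>0$, then some bundle that is $\kappa$-demanded at $x$ costs at least $y$.

\begin{proposition}\label{prop_block}
Let $V>0$ and $b\ge H$, and suppose that a block $Q(s,Y,y,\theta)$ ends by round $T$. Put
\[
\Lambda:=\g\e\kappa\,\big(G_y(Y)-\theta\big)-f(s).
\]
If the strategic buyer signals, then $\Lambda\ge-\eta$. If he does not, then $\Lambda\le\eta$.
\end{proposition}

The proof is in Appendix~\ref{app_block}. So once the seller has found a shift $s$ with $f(s)$ very close to $0$, a single block compares a sum over exponentially many price vectors with a threshold of her choice.

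\subsection{Algorithm AFS}

The initial state is $(0,0)$. Put $\theta_j:=b^{-J-1-2j}$. Each phase has five steps.
\begin{enumerate}
\item \underline{Check.} Run $Q(0)$. If the buyer signalled, reset the state to $(0,0)$.
\item \underline{Calibration.} Set $s:=0$. For $j=1,\dots,K$, repeat the following at most $b-1$ times. Run $Q(s+b^{-j})$; after a signal go to the next $j$, and otherwise set $s:=s+b^{-j}$.
\item \underline{Search for the revenue.} Set $R:=1$. For $j=1,\dots,6$, repeat the following at most $b-1$ times. Run $Q(s,X,R-b^{-j},\theta_0)$; after a signal go to the next $j$, and otherwise set $R:=R-b^{-j}$. At the end put $y:=R-\e$.
\item \underline{Search for the prices.} Set $Y_0:=X$. For $j=1,\dots,J$, split $Y_{j-1}$ into $b$ equal parts in lexicographic order. Run $Q(s,Y,y,\theta_j)$ for the parts $Y$ in turn, stopping at the first signal. Let $Y_j$ be the last part tried.
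\item \underline{Update.} With $Y_J=\{x\}$, the new state is $\big((1-\e)x,\ y-3\e\big)$.
\end{enumerate}

Every scan stops at its first signal, so a phase contains only $O(n)$ signals. A probe without a signal earns at least $r$. The next lemma says that a phase finds good prices whatever state it starts from; this is why AFS does not need to know $\g$.

\begin{lemma}\label{lem_phase}
Suppose that a phase with $b\ge H/\g$ ends by round $T$, and that $V\ge\e$. Then the state $(p',r')$ that it produces satisfies $r'\ge\Opt(v)-6\e$, and every bundle that is $\e^2$-demanded at $p'$ costs at least $r'$.
\end{lemma}

\begin{theorem}\label{th_upper}
There is an absolute constant $C$ such that, for all $n\ge1$, all valuations $v$, all $\g\in(0,1)$ and all $T\ge4$,
\[
\SReg(T,\mathrm{AFS},v,\g)\le C\,n\log\log T+C\Big(n+\frac1{\g(1-\g)}\Big)^{7}.
\]
The algorithm AFS is randomized, horizon-independent, and does not use $\g$.
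\end{theorem}

The proofs are in Appendices~\ref{app_phase} and~\ref{app_upper}. We have not optimized the exponent $7$. Note that AFS makes no attempt to learn $v$, which has $2^n-1$ parameters. It asks only for the $n$ prices that it needs.

\subsection{Matching lower bound}

A lower bound for the truthful buyer need not hold for the strategic one, as Section~\ref{sec_exp} will show. We therefore argue directly. For the strategic buyer, let $\sigma_t:=v(A_t)-p_t(A_t)$, and let $W_t$ be the conditional expectation of $\sum_{i=t}^T\g^{i-t}\sigma_i$ given what he knows when he chooses $A_t$.

\begin{lemma}\label{lem_account}
For every algorithm $\A$, almost surely $W_t\ge u(p_t)\ge\max\{0,\sigma_t\}$. If $\Opt(v)=1$, then
\begin{equation}\label{eq_account}
\SReg(T,\A,v,\g)\ge\E\sum_{t=1}^T\Big[\big(1-v(A_t)\big)+(1-\g)\big(W_t-\sigma_t/2\big)\Big],
\end{equation}
and both terms in each bracket are nonnegative.
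\end{lemma}

\begin{theorem}\label{th_loglog}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $\g\in(0,1)$ and $\log T\ge C(n+\log H)^2$. Then for every randomized algorithm $\A$ there is a valuation $v$ with $\SReg(T,\A,v,\g)\ge c\,n\log\log T$.
\end{theorem}

The proofs are in Appendices~\ref{app_account} and~\ref{app_loglog}. The hard valuations have $\Omega(n)$ real parameters. The seller must estimate all of them, and the buyer can convey information only by not buying the full bundle, which is costly.

\section{Pricing with exponential regret}\label{sec_exp}

We now show that Theorem~\ref{th_upper} fails if either the buyer's foresight or the seller's coins are removed.

\begin{theorem}\label{th_exp}
Let $n\ge32$ and $T\ge1$.
\begin{itemize}
\item[(a)] For every randomized algorithm there is a valuation for which its regret against the truthful buyer is at least $\frac1{64}\min\{T,2^{n/16}\}$.
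\end{itemize}
Moreover, for each $\g\in(0,1)$ there are $c_\g>0$ and $n_\g$ such that the following hold for $n\ge n_\g$.
\begin{itemize}
\item[(b)] Every deterministic algorithm $\A$ has $\sup_v\SReg(T,\A,v,\g)\ge c_\g\min\{T,2^{n/16}\}$.
\item[(c)] Every randomized algorithm $\A$ has $\sup_v\SReg(T,\A,v,\g)\ge c_\g\min\{T,n\}$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app_exp}, hides a profitable bundle $S$ in a symmetric valuation $v_0$. A buyer with the valuation $v_0$ can pretend that $S$ exists and profit when the seller starts to use it. To keep the two buyers apart, the seller must have some chance of selling to the buyer $v_0$ a bundle that the two value differently. Random prices can give such a chance for all $S$ at once, while a deterministic round covers only one $S$.

Theorems~\ref{th_upper} and~\ref{th_exp} together give the separation.

\begin{corollary}
Fix $\g\in(0,1)$, let $n$ be large, and let $T=\lceil2^{n/16}\rceil$. The minimax regret of randomized algorithms against the strategic buyer is $O_\g(n^7)$. It is $2^{\Omega(n)}$ if the buyer is truthful, and also if the algorithm is deterministic.
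\end{corollary}

\section{Never-decreasing pricing}\label{sec_mono}

AFS raises and lowers prices all the time. In this section we ask for the consistency property of prePRRFES, namely that no price ever goes down. We first identify the discount rates for which this forces linear regret, and then we give an algorithm for all other rates.

\subsection{Discount rates with linear regret}

If $\g\le1/2$, the current round outweighs all later ones. As observed in~\cite{D17b}, the buyer then will not give up a profitable purchase for later purchases at no lower price. This observation yields a lower bound for all randomized algorithms, which is proved in Appendix~\ref{app_half}.

\begin{proposition}\label{prop_half}
If $0<\g\le1/2$, then for all $n,T\ge1$ every randomized never-decreasing algorithm $\A$ has $\sup_v\SReg(T,\A,v,\g)\ge T/4$.
\end{proposition}

\subsection{Coupon pricing}

Let $n\ge2$, $\g\in(1/2,1)$ and $T\ge2$. The algorithm \emph{Coupon Pricing} (CP) lets the buyer name one price vector on which he would receive a small percentage discount if that vector were drawn at random. Such a coupon is worth most where he spends most, so he names prices that nearly maximize the revenue.

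The seller cannot experiment with prices, so the whole conversation takes place at the prices $0$. She controls the buyer by the threat of \emph{closing}, that is, of posting $2\cdot\one$ in all remaining rounds. Let $L\ge3$ be the least integer with
\begin{equation}\label{eq_L}
\g+\g^2+\dots+\g^{L-2}>1,\qquad \g^L\le1/7,\qquad \g^LH\le\g-1/2.
\end{equation}
It exists because $\g>1/2$.

\begin{definition}
A \emph{free block} with bundles $A^-\subsetneq A^+$ and \emph{charge} $\chi\in[0,\g]$ consists of $L$ rounds at the prices $0$. In the first round the buyer must take $A^-$ (the answer $0$) or $A^+$ (the answer $1$). After the answer $1$, the second round is declared a \emph{penalization round} with probability $\chi/\g$, and in that case he must take nothing in it. All other rounds are unrestricted. If he breaks a rule, the seller closes.
\end{definition}

For an obedient buyer, the answer $1$ changes the expected surplus of the block by
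\begin{equation}\label{eq_gain}
V(\Delta-\chi),\qquad\text{where }\ \Delta:=\big(v(A^+)-v(A^-)\big)/V.
\end{equation}
The seller wants to make him indifferent, which is possible if $\Delta\le\g$. One of the pairs $(\varnothing,\{1\})$ and $(\{1\},N)$ has $\Delta\le1/2<\g$. This is the only use of the second good.

Put $\e:=1/T$. Let $m$ be the least power of two with $m\ge nT^2$, and put $X:=X_m$, $J:=n\log m$ and $\xi:=\e^3/(2|X|)$. Let $K$ and $D$ be the least positive integers with
\begin{equation}\label{eq_KD}
(2/3)^K\le\g^{JL}\xi,\qquad \g^DH\le\xi .
\end{equation}
These parameters replace those of Section~\ref{sec_opt}. Put $T_0:=(1+K+J)L+D$. If $T\le T_0$, then CP always posts $0$. Otherwise it works as follows.
\begin{enumerate}
\item \underline{Choice of the pair.} Run a free block with the bundles $(\varnothing,\{1\})$ and the charge $1/2$. All later blocks use $(\varnothing,\{1\})$ if the answer is $0$, and $(\{1\},N)$ if it is $1$.
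\item \underline{Calibration.} Let $I_1:=[0,\g]$. For $j=1,\dots,K$, run a free block whose charge is the midpoint of $I_j$. Let $I_{j+1}$ be the upper two thirds of $I_j$ after the answer $1$, and the lower two thirds after the answer $0$.
\item \underline{Message.} Run $J$ free blocks whose charge is the midpoint of $I_{K+1}$. Read the $J$ answers as the binary code of a vector $\hat x\in X$.
\item \underline{Final prices.} With probability $\e$, draw $x\in X$ uniformly; in all remaining rounds post $(1-\e)x$ if $x=\hat x$, and post $x$ if $x\ne\hat x$. With probability $1-\e$, post $0$ for $D$ more rounds and $(1-\e)\hat x$ afterwards.
\end{enumerate}

In every play the prices start at $0$ and change at most once, so CP is never-decreasing.

\begin{lemma}\label{lem_calib}
Let $T>T_0$ and $V>0$. The strategic buyer never breaks a rule of CP, and the pair chosen in Step~1 satisfies $\Delta\in I_j$ for all $j\le K+1$.
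\end{lemma}

\begin{theorem}\label{th_mono}
For each $\g\in(1/2,1)$ there is $C_\g$ such that, for all $n\ge2$ and $T\ge2$, the randomized never-decreasing algorithm CP, which uses $T$ and $\g$, satisfies
\[
\SReg(T,\mathrm{CP},v,\g)\le C_\g\,n\log T\qquad\text{for every valuation }v.
\]
\end{theorem}

The proofs are in Appendices~\ref{app_calib} and~\ref{app_mono}. By Theorem~\ref{th_exp}(c), for fixed $\g$, large $n$ and $T\ge n$, this bound is within a factor $O_\g(\log T)$ of the best possible, even among algorithms that may lower prices.

\section{Conclusions}

We studied item pricing against a buyer with an arbitrary fixed monotone valuation and geometric discounting. For fixed $n\ge2$ and $\g$, the minimax regret of randomized algorithms is $\Theta(n\log\log T)$ for large $T$, with absolute constants, and the upper bound has only a polynomial additive term. No such guarantee is possible against a truthful buyer or for a deterministic seller. With at least two goods and known $T$ and $\g$, never-decreasing prices achieve sublinear regret exactly when $\g>1/2$.

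Both algorithms use incentives that are exponentially small in $n$. They therefore rely on the standard assumption that the buyer optimizes exactly, and we claim nothing for a buyer who optimizes approximately or has bounded computing power. We also leave open whether never-decreasing prices for many goods can be horizon-independent or can reach the rate $\log\log T$.

\appendix
\numberwithin{equation}{section}

\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem_coupon}}\label{app_prelim}

\begin{proof}
For (a), we have $u((1-\e)x)\ge v(A)-x(A)+\e x(A)\ge u(x)-\kappa+\e x(A)$. For (b), we have $u(x)\ge v(A)-(1-\e)x(A)-\e x(A)\ge u((1-\e)x)-\kappa-\e x(A)$.

For (c), note that a demanded bundle contains no good priced above $1$, and it stays demanded when all such prices are lowered to $1$. For each bundle, the set of $p\in[0,1]^n$ at which it is demanded is compact. Hence $\Opt(v)$ is attained at some $p^*\in[0,1]^n$, and $\Phi_\e(p^*)\ge\Opt(v)$ by~(a).

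Round $(1-\e)p^*$ down to $x^*\in X_m$. This lowers the cost of each bundle by at most $n/m$. So a bundle $A$ demanded at $x^*$ is $(n/m)$-demanded at $(1-\e)p^*$, and (b) gives $p^*(A)\ge\Opt(v)-n/(m\e)$. Therefore
\[
x^*(A)\ge(1-\e)p^*(A)-\frac nm\ge(1-\e)\Opt(v)-\frac{n}{m\e}\ge\Opt(v)-2\e.\qedhere
\]
\end{proof}

\subsection{Proofs from Section~\ref{sec_opt}}

\subsubsection{Proof of Proposition~\ref{prop_block}}\label{app_block}

\begin{proof}
We compare the best value that the buyer can get with a signal and without one, discounting to the round of the probe. If there is no high bundle, he signals and $\Lambda=+\infty$, so assume that there is one. In the probe itself the difference is $-f(s)$.

Consider an audit with prices $x$. The purchase at $x$ affects only the third round, and the purchase in the third round affects nothing. The third round gives surplus $V$ if the prices are $0$, and nothing otherwise. Discounted to the second round, the two rounds are therefore worth $u(x)+\kappa\theta$ without a signal, and
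\[
\max_A\big(v(A)-x(A)+\kappa\,\Ind\{x\in Y,\ x(A)\ge y\}\big)=u(x)+\kappa\,\Ind\{x\in Y\}\,g_y(x)
\]
with a signal. The audit has probability $\e$ and $x$ is uniform, so the audit contributes $\g\e\kappa(G_y(Y)-\theta)$ to the difference.

Every other round of the block gives $u(p)$ in both cases. The optimal value of the game after the block lies in $[0,H]$ in both cases. Its contribution to the difference is thus at most
\[
\g^DH\le e^{-D/H}H\le b^{-K-1}\cdot b=\eta
\]
in absolute value. So the total difference is within $\eta$ of $\Lambda$. It is nonnegative if the buyer signals and nonpositive if he does not.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem_phase}}\label{app_phase}

\begin{proof}
The assumption $b\ge H/\g$ gives $b\ge H$ and $\g\ge1/b$. In a plain block $Q(s)$, Proposition~\ref{prop_block} says that a signal implies $f(s)\le\eta$, and the absence of a signal implies $f(s)\ge-\eta$.

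\emph{Check.} After Step~1 we have $f(0)\ge-\eta$ for the current state. Indeed, either there was no signal, or the state is $(0,0)$, in which case only $\varnothing$ is low and $f(0)=V$. In particular $f$ is finite. It is $n$-Lipschitz, because both maxima in its definition have slopes in $[-n,0]$. Also $f(1)\le0$, because high bundles are nonempty and $\varnothing$ is low.

\emph{Calibration.} We claim that $f(s)\ge-\eta$ and $f(s+b^{-j})\le\eta$ after the $j$-th scan of Step~2. For $j=0$ this was just shown. The first inequality persists because $s$ moves only to points where there was no signal. The second holds if the scan ends with a signal. If it ends without one, the new $s+b^{-j}$ equals the old $s+b^{-(j-1)}$, and the inequality holds by induction. Hence the final $s$ satisfies $|f(s)|\le(n+1)\eta$.

\emph{Accuracy of the answers.} We have $\g\e\kappa=\g^2\e^3V\ge b^{-26}$ and $n+2\le b$, so
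\[
\frac{|f(s)|+\eta}{\g\e\kappa}\le b^{27-70n}\le b^{-39n-2}\le\frac{\theta_J}2 .
\]
Every block $Q(s,Y,y,\theta)$ of Steps~3 and~4 has $\theta\ge\theta_J$. By Proposition~\ref{prop_block}, in each of these blocks
\begin{equation}\label{eq_oracle}
\text{a signal implies }G_y(Y)\ge\theta/2,\qquad\text{and}\qquad G_y(Y)\ge2\theta\text{ implies a signal.}
\end{equation}

\emph{Search for the revenue.} If $y'\le\Opt(v)-2\e$, then the vector $x^*$ of Lemma~\ref{lem_coupon}(c) has $g_{y'}(x^*)=1$. Then $G_{y'}(X)\ge b^{-J}\ge2\theta_0$, and the buyer signals at the level $y'$. Since $R$ starts at $1$ and moves only to levels without a signal, always $R\ge\Opt(v)-2\e$.

Moreover, $G_{R-b^{-j}}(X)\ge\theta_0/2$ after the $j$-th scan. For $j=0$ this holds because $G_0(X)=1$. The induction step follows from~\eqref{eq_oracle} if the scan ends with a signal, and otherwise the new $R-b^{-j}$ equals the old $R-b^{-(j-1)}$. Thus the final level $y\in[0,1]$ satisfies
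\[
y\ge\Opt(v)-3\e\qquad\text{and}\qquad G_y(X)\ge\theta_0/2 .
\]

\emph{Search for the prices.} Suppose that $G_y(Y_{j-1})\ge\theta_{j-1}/2$. The function $G_y$ is additive, so one of the $b$ parts $Y$ has $G_y(Y)\ge\theta_{j-1}/(2b)=b\theta_j/2\ge2\theta_j$. By~\eqref{eq_oracle} the scan ends with a signal, and $G_y(Y_j)\ge\theta_j/2$. By induction, the final vector $x$ has $g_y(x)>0$.

\emph{Update.} Since $\kappa\le\e^2$, some bundle that is $\e^2$-demanded at $x$ costs at least $y$. Lemma~\ref{lem_coupon}(a) gives $\Phi_\e(x)\ge y-\e$. By Lemma~\ref{lem_coupon}(b), every bundle $A$ that is $\e^2$-demanded at $p'=(1-\e)x$ satisfies
\[
p'(A)\ge(1-\e)(y-2\e)\ge y-3\e=r'\ge\Opt(v)-6\e.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{th_upper}}\label{app_upper}

\begin{proof}
Whatever the buyer does, a phase with base $b$ contains at most $1+K+6+J\le90n$ signals and at most $90nb$ blocks. It therefore has $O(n^2b^2\ln b)$ rounds. A completed phase $l$ lasts at least $b_l\ge2^{2^l}$ rounds, so at most $\log\log T+2$ phases are started.

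Let $l_*$ be the first index with $b_{l_*}\ge H/\g$, and put $Z:=n+H/\g$. Then $b_{l_*}\le\max\{8n,(H/\g)^2\}\le8Z^2$. The phases $0,\dots,l_*$ have $O(n^2b_{l_*}^2\ln b_{l_*})=O(Z^7)$ rounds in total, which bounds their regret. It remains to show that each phase $l>l_*$, completed or not, has expected regret $O(n)$.

Write $b=b_l$, and let $\delta:=b^{-3}$ be the parameter $\e$ of phase $l-1$. Since $b\ge64n^2$, a regret of $6\delta$ in every round of the phase would add up to
\begin{equation}\label{eq_cheap}
O(n^2\ln b/b)=O(n).
\end{equation}
If $\Opt(v)\le6\delta$, no round has larger regret than this, and we are done.

Otherwise $V>\delta$, and Lemma~\ref{lem_phase} applies to phase $l-1$. Phase $l$ thus starts in a state $(p,r)$ with $r\ge\Opt(v)-6\delta>0$, in which every $\delta^2$-demanded bundle is high. Hence $f(0)>\delta^2>\eta$. By Proposition~\ref{prop_block}, a completed check does not reset the state, so $(p,r)$ is used throughout the phase.

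A probe without a signal earns at least $r$. In a round that is neither a probe nor part of an audit, the prices are $p$ and the purchase has no effect on the future. The buyer then takes a demanded bundle and pays at least $r$. The regret of all these rounds is bounded by~\eqref{eq_cheap}. What remains is at most $90n$ probes with a signal, together with the rounds of audits, whose expected number is at most $2\cdot90nb\cdot b^{-6}=O(1)$. Each of these rounds has regret at most $1$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem_account}}\label{app_account}

\begin{proof}
The buyer may take a demanded bundle in round $t$ and nothing afterwards. Hence $W_t\ge u(p_t)$, and $u(p_t)\ge\max\{0,\sigma_t\}$ by definition. This also gives $W_t-\sigma_t/2\ge0$.

With $W_{T+1}:=0$ we have $\E\sigma_t=\E W_t-\g\,\E W_{t+1}$. Summing over $t$ gives $\sum_t\E\sigma_t\ge(1-\g)\sum_t\E W_t\ge0$, and therefore
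\[
\sum_t\E\sigma_t\ge(1-\g)\sum_t\E\big(W_t-\sigma_t/2\big).
\]
If $\Opt(v)=1$, the regret of round $t$ equals $1-v(A_t)+\sigma_t$, and~\eqref{eq_account} follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th_loglog}}\label{app_loglog}

\begin{proof}
\emph{The valuations.} Let $k$ be the largest power of two with $k\le n$, and put $d:=k-1\ge n/4$. Partition $N$ into $k$ nonempty groups. Let $h_0,\dots,h_d\in\{\pm1\}^k$ be the rows of a Hadamard matrix, with $h_0$ the all-ones row. For $1\le i\le d$, let $P_i$ be the union of the groups on which $h_i$ equals $+1$, and let $P_i':=N\setminus P_i$.

Let $z\in\mathbb{R}^d$ have independent coordinates, each uniform on $\{0,1,\dots,T-1\}/(4kT)$. Put $v_z(N):=1$. For $A\ne N$, let $v_z(A)$ be the largest of the following numbers: $0$; the numbers $\frac12+z_i$ with $P_i\subseteq A$; and the numbers $\frac12-z_i$ with $P_i'\subseteq A$. This is a valuation, and $v_z(A)\le3/4$ for $A\ne N$.

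Give the groups the nonnegative prices $\frac1k(h_0+2\sum_iz_ih_i)$, shared equally inside each group. Then $N$, $P_i$ and $P_i'$ cost $1$, $\frac12+z_i$ and $\frac12-z_i$. No bundle has positive surplus, so $N$ is demanded and $\Opt(v_z)=1$.

\emph{Reduction to estimation.} Define $\hat z_t\in\mathbb{R}^d$ by $\hat z_{t,i}:=(p_t(P_i)-p_t(P_i'))/2$. If $A_t=N$, then $\sigma_t=1-p_t(N)$, and for each $i$
\[
W_t\ge\max\big\{\tfrac12+z_i-p_t(P_i),\ \tfrac12-z_i-p_t(P_i')\big\}=\sigma_t/2+|z_i-\hat z_{t,i}|.
\]
Call round $t$ \emph{short} if $A_t\ne N$. By Lemma~\ref{lem_account}, the regret for $v_z$ is at least the expectation of
\[
\mathrm{cost}:=\tfrac14\,\#\{\text{short rounds}\}+\frac1H\sum_{t:\,A_t=N}\|z-\hat z_t\|_\infty .
\]
Fix the seller's coins, so that $\hat z_t$ is a function of the history $(A_1,\dots,A_{t-1})$. Put $j_1:=\lfloor\log\log T\rfloor$. We show that, with probability at least $1/2$ over $z$, \emph{every} sequence of bundles has cost at least $nj_1/1536$. Averaging over the coins and over $z$ then proves the theorem.

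\emph{Counting.} Put $j_0:=\lceil j_1/2\rceil$ and $t_j:=2^{2^j}$, and let $j$ range over $j_0,\dots,j_1$. We have $2^{j_0}\ge\sqrt{(\log T)/2}$. If the constant $C$ is large enough, it follows that
\begin{equation}\label{eq_large}
2^{j_0}\ge n\qquad\text{and}\qquad t_{j_0}\ge\max\big\{2^{48},\ (9n)^4,\ (10nj_1H)^2\big\}.
\end{equation}
Give a history the weight $\prod_\tau2^{-n}\tau^{-2}$, where $\tau$ runs over its short rounds. The histories of any given length have total weight at most $\prod_{\tau\ge1}(1+\tau^{-2})<4$. Call a history \emph{$j$-heavy} if its weight is at least $t_j^{-d/8}$. There are at most $4t_j^{d/8}$ such histories of each length.

Put $\delta_j:=t_j^{-1/2}$. Say that round $t\le t_j$ \emph{$j$-covers} $z$ if some $j$-heavy history of length $t-1$ gives $\|z-\hat z_t\|_\infty\le\delta_j$. A coordinate of $z$ lies within $\delta_j$ of a given number with probability at most $8k\delta_j+1/T\le9n\delta_j\le t_j^{-1/4}$. So a given round $j$-covers $z$ with probability at most $4t_j^{d/8}t_j^{-d/4}\le4t_j^{-1/8}$.

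By Markov's inequality, the probability that at least $t_j/2$ rounds $j$-cover $z$ is at most $8t_j^{-1/8}$. By~\eqref{eq_large}, these bounds sum over $j$ to less than $1/2$. From now on, let $z$ be such that for every $j$ fewer than $t_j/2$ rounds $j$-cover it.

\emph{Many short rounds are needed.} Take any sequence of bundles. We may assume that its cost is below $nj_1$. Then it has fewer than $4nj_1$ short rounds, and fewer than $nj_1H/\delta_j$ other rounds with $\|z-\hat z_t\|_\infty>\delta_j$. By~\eqref{eq_large}, these two numbers add up to at most $t_j/2$. Hence some round $t\le t_j$ has $\|z-\hat z_t\|_\infty\le\delta_j$ and does not $j$-cover $z$. The history before this round is not $j$-heavy. Taking logarithms of its weight, we get
\[
\sum_{\text{short }\tau\le t_j}\frac{n+2\log\tau}{2^j}>\frac d8\qquad\text{for }j=j_0,\dots,j_1 .
\]
Add these inequalities, of which there are at least $j_1/2$. A short round $\tau$ occurs only in those with $2^j\ge\log\tau$, and $2^j\ge n$ in all of them, so it contributes at most $2+4=6$ in total. There are therefore at least $dj_1/96$ short rounds, and the cost is at least $dj_1/384\ge nj_1/1536$.
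\end{proof}

\subsection{Proof of Theorem~\ref{th_exp}}\label{app_exp}

\begin{proof}
\emph{The valuations.} Put $k:=\lfloor n/32\rfloor$ and $M:=4^k\ge2^{n/16}/4$. A uniformly random $2k$-subset of $N$ shares at least $k$ goods with a given $2k$-subset with probability at most $\binom{2k}k(2k/n)^k\le4^{-k}$. A greedy choice therefore gives a family $\mathcal S$ of $M$ sets of size $2k$, any two of which share fewer than $k$ goods. For $S\in\mathcal S$, define
\[
v_0(A):=\begin{cases}0,&|A|<k,\\ 3/4,&k\le|A|<2k,\\ 1,&|A|\ge2k,\end{cases}
\qquad\qquad
v_S(A):=\begin{cases}0,&A\subsetneq S,\\ v_0(A),&\text{otherwise.}\end{cases}
\]
These functions are valuations, and $v_S\le v_0$. The prices $1/(2k)$ on $S$ and $2$ elsewhere show that $\Opt(v_S)=1$.

Say that $A$ \emph{touches} $S$ if $v_S(A)\ne v_0(A)$, that is, if $A\subsetneq S$ and $|A|\ge k$. A bundle touches at most one member of $\mathcal S$. Let $u_0$ be the function $u$ of the valuation $v_0$. If $|A|\ge2k$, the $k$ cheapest goods of $A$ cost at most $p(A)/2$, so
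\begin{equation}\label{eq_halfset}
u_0(p)\ge\frac34-\frac{p(A)}2=\frac14+\frac{1-p(A)}2 .
\end{equation}

\emph{Part (a).} The truthful buyer $v_0$ never pays more than $3/4$. This is clear if he takes fewer than $2k$ goods. Otherwise $u_0(p)=1-p(A)$, and~\eqref{eq_halfset} gives $p(A)\le1/2$.

Suppose that his bundle at prices $p$ does not touch $S$. Then this bundle is demanded under $v_S$, and every bundle demanded under $v_S$ is demanded under $v_0$. So the truthful buyer $v_S$ takes the same bundle. With the same coins, the two plays therefore agree until the buyer $v_0$ touches $S$.

Choose $S\in\mathcal S$ uniformly. With probability at least $1/2$, it is not touched in the first $\min\{T,M/2\}$ rounds, and then each of these rounds has regret at least $1/4$ for $v_S$. No round has negative regret. The average regret is thus at least $\frac18\min\{T,M/2\}\ge\frac1{64}\min\{T,2^{n/16}\}$.

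\emph{Parts (b) and (c).} Let $U_0$ and $U_S$ be the optimal expected discounted surpluses of the buyers $v_0$ and $v_S$. Fix an optimal strategy of the buyer $v_0$, with bundles $A^0_t$, and put
\[
\beta_S:=\E\sum_{t=1}^T\g^{t-1}\,\Ind\{A_t^0\text{ touches }S\}.
\]
The buyer $v_S$ can copy this strategy, so $U_S\ge U_0-\beta_S$.

Now consider the optimal play of the buyer $v_S$, with the quantities $\sigma_t$ and $W_t$ of Lemma~\ref{lem_account}. Let $\tau$ be the first round with $u_0(p_t)\ge W_t+1/8$, and put $\tau:=T+1$ if there is none. The buyer $v_0$ can copy this play before round $\tau$, take a bundle that he demands in round $\tau$, and take nothing afterwards. Since $v_0\ge v_S$,
\[
U_0\ge\E\Big[\sum_{t<\tau}\g^{t-1}\sigma_t+\g^{\tau-1}\big(W_\tau+\tfrac18\big)\Ind\{\tau\le T\}\Big]
=U_S+\tfrac18\,\E\big[\g^{\tau-1}\Ind\{\tau\le T\}\big].
\]
Hence $\E[\g^{\tau-1}\Ind\{\tau\le T\}]\le8\beta_S$. If a positive integer $\ell\le T$ satisfies $\g^\ell\ge16\beta_S$, it follows that $\Pr(\tau\le\ell)\le1/2$.

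Each round $t<\tau$ contributes at least $(1-\g)/8$ to~\eqref{eq_account}. This is clear if $v_S(A_t)\le3/4$. Otherwise $|A_t|\ge2k$ and $\sigma_t=1-p_t(A_t)$, and~\eqref{eq_halfset} gives $W_t-\sigma_t/2>u_0(p_t)-\frac18-\sigma_t/2\ge\frac18$. For every $\ell$ as above, we conclude that
\[
\SReg(T,\A,v_S,\g)\ge(1-\g)\,\ell/16 .
\]

If $\A$ is deterministic, then so is the sequence $A_t^0$, and some $S$ is not touched in the first $M-1$ rounds. For this $S$ we have $\beta_S\le\g^{M-1}H$. For large $n$ we may thus take $\ell=\min\{T,M/2\}$, which proves (b).

For any $\A$ we have $\sum_S\beta_S\le H$, so some $S$ has $\beta_S\le H/M$. For large $n$ we may take $\ell=\min\{T,\lfloor\log_{1/\g}(M/(16H))\rfloor\}$. The second entry grows linearly in $n$, which proves (c).
\end{proof}

\subsection{Proofs from Section~\ref{sec_mono}}

\subsubsection{Proof of Proposition~\ref{prop_half}}\label{app_half}

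\begin{proof}
For $w\in[0,1]$, let $v_w(N)=w$ and $v_w(A)=0$ for $A\ne N$. Then $\Opt(v_w)=w$. Put $P_t:=p_t(N)$; this sequence never decreases.

If $P_t<w$, the buyer takes $N$. Indeed, this guarantees $w-P_t$, while any other choice gives at most $(w-P_t)\sum_{i=1}^{T-t}\g^i<w-P_t$. If $P_t\ge w$, no positive surplus is available any more, so he never accepts a negative one. In particular he never pays more than $w$ in a round, and he pays nothing once $P_t>w$.

For given coins, let $P_1^*\le\dots\le P_T^*$ be the values of $P_t$ when $N$ is bought in every round. They do not depend on $w$. By the above, the revenue is almost surely at most
\[
\sum_{t=1}^TP_t^*\,\Ind\{P_t^*<w\}+T\,\Ind\big\{w\in\{P_1^*,\dots,P_T^*\}\big\}.
\]
The integral of this bound over $w\in[0,1]$ is at most $T/4$, because $P(1-P)\le1/4$. The integral of the benchmark $Tw$ is $T/2$. Taking the expectation over the coins gives the claim.
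\end{proof}

\subsubsection{Proof of Lemma~\ref{lem_calib}}\label{app_calib}

\begin{proof}
Breaking a rule gives at most $V$ in the current round and nothing afterwards. In the first round of a block the buyer can instead take $A^-$, and in a penalization round he can take nothing. In both cases at least $L-2$ unrestricted free rounds follow, and by~\eqref{eq_L} they are worth more than $V$. So he obeys the rules, and he gets $V$ in each unrestricted round.

The coin of a block does not affect later blocks. The buyer's problem thus reduces to choosing a string of answers $a_0,\dots,a_{K+J}$, and the string that he plays is almost surely an optimal one. Once $a_0$ has fixed the pair, \eqref{eq_gain} shows that his expected surplus has the form
\begin{equation}\label{eq_string}
\text{const}+V\sum_{i=1}^{K+J}\g^{iL}a_i(\Delta-\chi_i)+\g^{(1+K+J)L}F(\hat x).
\end{equation}
Here $\chi_i$ is the charge of block $i$, and $F(\hat x)$ is the value of Step~4, which depends only on the last $J$ answers.

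Consider Step~1, and put $\alpha:=v(\{1\})/V$. The rest of the game, discounted to the start of this block, is worth between $0$ and $V\g^LH\le V(\g-1/2)$. So the answer $0$ implies $\alpha-1/2\le\g-1/2$, and then $\Delta=\alpha\le\g$. The answer $1$ implies $\alpha-1/2\ge1/2-\g$, and then $\Delta=1-\alpha\le\g$. In both cases $\Delta\in I_1$.

Suppose that $\Delta\in I_j$ for some $j\le K$. All later charges lie in $I_j$, whatever the answers are. Fix a string of later answers and change $a_j$. In~\eqref{eq_string} this leaves the last term as it is, and it changes each later charge by at most $|I_j|$. Discounted to the start of block $j$, the optimal continuation values after the two answers therefore differ by at most
\[
V|I_j|\sum_{i\ge1}\g^{iL}\le V|I_j|/6 .
\]
So the answer $1$ implies $\Delta\ge\chi_j-|I_j|/6$, and the answer $0$ implies $\Delta\le\chi_j+|I_j|/6$. Since $\chi_j$ is the midpoint of $I_j$, in both cases $\Delta\in I_{j+1}$.
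\end{proof}

\subsubsection{Proof of Theorem~\ref{th_mono}}\label{app_mono}

\begin{proof}
The regret is at most $T$, and it is at most $0$ if $V=0$. We may therefore assume that $T>n$ and $V>0$. Then $J=O(n\log T)$, and since $|X|=2^J$, \eqref{eq_KD} gives $T_0=O_\g(n\log T)$. So we may also assume that $T>T_0$.

In Step~4 the purchases do not affect prices, so the buyer takes demanded bundles. Let $h\ge1$ be the sum of the discounts of the rounds of Step~4, counted from its first round. Then
\[
F(\hat x)=\text{const}+\e h\cdot\frac{\e\,\Phi_\e(\hat x)}{|X|}+F_1(\hat x),\qquad 0\le F_1(\hat x)\le\g^DH\le\xi .
\]
The middle term is the expected gain from the coupon. The term $F_1$ is the surplus at the prices $(1-\e)\hat x$ after the $D$ free rounds.

Discount to the start of Step~3. By Lemma~\ref{lem_calib}, the charge $\chi$ of this step satisfies $|\Delta-\chi|\le\frac12(2/3)^K$. The surpluses that two messages give during Step~3 thus differ by at most
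\[
\frac{|\Delta-\chi|}{1-\g^L}\le(2/3)^K\le\g^{JL}\xi .
\]
Compare the chosen message $\hat x$ with the vector $x^*$ of Lemma~\ref{lem_coupon}(c). Since $\hat x$ is optimal,
\[
\g^{JL}\,\frac{\e^2h}{|X|}\big(\Phi_\e(x^*)-\Phi_\e(\hat x)\big)\le2\g^{JL}\xi=\g^{JL}\,\frac{\e^3}{|X|}.
\]
Together with Lemma~\ref{lem_coupon}(a), this gives $\Phi_\e(\hat x)\ge\Phi_\e(x^*)-\e\ge\Opt(v)-3\e$. By Lemma~\ref{lem_coupon}(b), every bundle demanded at $(1-\e)\hat x$ costs at least $(1-\e)(\Opt(v)-3\e)\ge\Opt(v)-4\e$.

The branch with a random $x$ has probability $\e$ and regret at most $T$. In the other branch the regret is at most $T_0+4\e T$. The expected regret is therefore at most $T_0+5=O_\g(n\log T)$.
\end{proof}

\end{document}
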